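# Computational Limits of Calibrating Linear Treatment Rules under Changes of Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mo, Qi and Liu adapt a linear individualized treatment rule (ITR) to a new population by fitting several distributionally robust ITRs (DR-ITRs) and choosing one on a calibrating sample. We study how far any efficient procedure can improve on this scheme. Suppose that the training covariates are standard normal in dimension $p$, the conditional treatment effect is known and has suitable moments, and the testing distribution has a density ratio bounded in $L^k$. Without computational constraints, order $p$ observations suffice to approach the best linear ITR. We give an algorithm, polynomial in $p$, that uses about $p^{2j}$ observations. Up to any fixed additive error, it approximates the loss of the best linear ITR within any factor above
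$$\alpha_j=\Big(1-\frac{(2j)!!}{(2j+1)!!}\Big)^{-1}=3,\ \frac{15}{7},\ \frac{35}{19},\ \ldots\qquad(j=1,2,3,\ldots).$$
No smaller factor can be guaranteed for all density-ratio bounds and additive errors with $p^\theta$ observations, $\theta<2j+2$. This lower bound is unconditional for statistical query procedures. It holds for all polynomial-time procedures under the usual hardness conjecture for non-Gaussian component analysis. Under that conjecture, the best factor for $1<\theta<2$ is logarithmic in the density-ratio bound. The numbers $\alpha_j$ also determine how much the robustness constant must be relaxed to compute a DR-ITR efficiently.

## 1 Introduction

Treatment rules are often learned on one population and applied to another. A clinical trial may exclude patients who later receive the therapy, and a public program may move to a region with different demographics. Such covariate changes do not affect the unrestricted optimal *individualized treatment rule (ITR)*. They matter when the rule has to be simple, for example linear.

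One response is to adapt the rule with data from the new population. Mo, Qi and Liu (2021) consider testing distributions whose density ratio to the training distribution has $L^k$-norm at most $c$. They fit a *distributionally robust ITR (DR-ITR)* for each $c$ in a grid and select one on a *calibrating sample*. Li, Li and Luedtke (2021) discuss efficient use of that sample. Another response is to maximize the empirical testing value over all linear rules, which takes order $p$ observations in dimension $p$ (Kitagawa and Tetenov, 2018). Both approaches lead to nonconvex problems. The regret bound of Mo et al. concerns a global optimizer, while their algorithms seek stationary points. The sample complexity theory of robust learning also leaves computation unrestricted (Duchi and Namkoong, 2021; Aigner-Horev, Rosenberg and Weiss, 2026).

Computational guarantees are known for the related problem of learning halfspaces with arbitrary labels. Constant approximation factors are available for log-concave covariates (Awasthi, Balcan and Long, 2017; Zheng, 2026). Factors $1+\delta$ are available for spherical or normal covariates (Daniely, 2015; Diakonikolas et al., 2021; arXiv:2612.46328). Closest to our upper bound, Diakonikolas, Kane and Ma (2026) study partial classifiers under log-concave covariates. They obtain the factor $1+\delta$ with dimension dependence $p^{\exp(O(\delta^{-4}))}$, and observe that four moments suffice for a constant factor. However, a reweighted normal distribution need not be log-concave or have nearly normal moments. Convex surrogates tolerate such features, but their guarantees scale like the square root of the optimal loss (Frei, Cao and Gu, 2021). Polynomial regression (Kalai et al., 2008) returns a nonlinear rule, and its exponent in $p$ grows with the accuracy.

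In this paper, we take the training covariates to be standard normal and the treatment effect to be known. We ask for the best factor by which a polynomial-time procedure can approximate the loss of the best linear ITR, up to an arbitrarily small fixed additive error, from $n=p^\theta$ calibrating observations. The answer is a step function.

| Exponent $\theta$ | $(1,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ | $(2j,2j+2)$ |
|---|---|---|---|---|---|
| Unrestricted computation | 1 | 1 | 1 | 1 | 1 |
| Polynomial time | order $\log c$ | $3$ | $15/7$ | $35/19$ | $\alpha_j$ |

The numerical entries are worst cases over $c$. The upper bounds need no complexity assumption. The lower bounds assume the hardness of non-Gaussian component analysis, and are unconditional in the statistical query model. They hold for the cubic treatment effect that Mo et al. use as their running example. To our knowledge, no earlier result identifies the optimal factor under covariate changes at any of these exponents. We also show that selection among pretrained rules can lose almost all the attainable value in that example, and we derive matching bounds for computing the DR-ITR itself.

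Several ingredients are borrowed. Hiding a Gauss–Hermite distribution in an unknown direction is due to Diakonikolas, Kane and Stewart (2017). Improving a direction through conditional moments and a low-dimensional search follows Diakonikolas et al. (2021, 2025). Balanced tensor reshaping is familiar from Richard and Montanari (2014). Li (2026) uses the Christoffel function to study sum-of-squares barriers in robust halfspace learning. Our main new step is a randomized threshold that converts the Chebyshev–Markov–Stieltjes inequality into a single linear rule, without loss in the constant, together with an example attaining that constant.

Section 2 formulates the problem and presents the example and the algorithm. Section 3 states the upper and lower bounds, and Section 4 discusses their limitations. The proofs are in the Supplementary Material that follows.

## 2 Methodology

In this section, we define the accuracy of a calibrating procedure and relate it to a univariate moment problem. Throughout, $p\ge3$, $1<k\le\infty$, and $q=k/(k-1)$, with $q=1$ for $k=\infty$. The letter $K$ denotes constants that may change between occurrences.

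### 2.1 The Calibration Problem

Let $\mathbb P=\mathcal N(0,I_p)$ be the training covariate distribution. The unknown testing distribution $\mathbb Q$ lies in the *power uncertainty set*
$$\mathcal P_c^k(\mathbb P)=\{\mathbb Q\ll\mathbb P:\ \|d\mathbb Q/d\mathbb P\|_{L^k(\mathbb P)}\le c\},\qquad c\ge1 .$$
The *conditional treatment effect (CTE)* $C(x)=\mathbb E[Y(1)-Y(-1)\mid X=x]$ is common to both populations.

**Assumption 1 (Known CTE).** The function $C$ can be evaluated at any point, and $\|C\|_{L^{2q}(\mathbb P)}\le M$ for some $M\ge1$.

Let $\mathcal D$ consist of the rules $d(x)=\operatorname{sign}(b+\beta^\top x)$, including the constant rules. The testing value is $\mathcal V_{\mathbb Q}(d)=\mathbb E_{\mathbb Q}[C(X)d(X)]$. We work with the *shortfall*
$$L_{\mathbb Q}(d)=\mathbb E_{\mathbb Q}[-C(X)d(X)]_+=\tfrac12\{\mathbb E_{\mathbb Q}|C(X)|-\mathcal V_{\mathbb Q}(d)\},\qquad L^*_{\mathbb Q}=\inf_{d\in\mathcal D}L_{\mathbb Q}(d).$$
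It is the expected outcome lost by following $d$ instead of $\operatorname{sign}C$.

A procedure is given $c$ and $n$ independent covariate vectors from $\mathbb Q$, and returns $\hat d\in\mathcal D$. It is *$(\alpha,\epsilon)$-accurate* on a set of distributions if, for every $\mathbb Q$ in the set, with probability at least $4/5$,
$$L_{\mathbb Q}(\hat d)\le\alpha L^*_{\mathbb Q}+\epsilon. \tag{1}$$
Running times count real arithmetic operations and function evaluations, with the usual polynomial cost for a singular value decomposition.

### 2.2 An Illustrative Example

Consider the CTE of Mo et al.,
$$C_\circ(x)=x_2-f(x_1),\qquad f(t)=t^3-2t.$$
It satisfies Assumption 1 with $M$ independent of $p$. Write $x=(x_1,x_2,x')$.

Let $F$ be a univariate law with density $r_F$ relative to $\mathcal N(0,1)$. We use the same letter for a law and its distribution function. For a unit vector $u$, let $\mathcal N_{F,u}$ have law $F$ along $u$ and an independent standard normal component orthogonal to $u$.

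Fix $\gamma\in(0,1)$. Independently draw a uniform sign $\sigma$, uniform variables $U_1,U_2$ on $(0,1)$, and $Z\in\mathbb R^{p-2}$. Set
$$X=\big(U_1,\ f(U_1)+\sigma\gamma U_2,\ \sigma Z\big). \tag{2}$$
Denote its law by $\mathbb Q_u$ if $Z\sim\mathcal N_{F,u}$, and by $\mathbb Q_0$ if $Z$ is standard normal. Since $C_\circ(X)=\sigma\gamma U_2$, the correct treatment is $\sigma$.

**Lemma 1.** *We have $d\mathbb Q_u/d\mathbb P\le K\gamma^{-1}\sup r_F$ for an absolute constant $K$. Moreover:*

*(I) Under $\mathbb Q_u$, the rule $d(x)=\operatorname{sign}(u^\top x')$ has $\Pr(d(X)\ne\sigma\mid U_2)=F(0)$. Hence $L^*_{\mathbb Q_u}\le\gamma F(0)/2$.*

*(II) Under $\mathbb Q_0$, every $d\in\mathcal D$ has $\Pr(d(X)\ne\sigma\mid U_2)\ge(1-6\gamma^{1/3})/2$. Hence $L^*_{\mathbb Q_0}\ge\gamma(1-6\gamma^{1/3})/4$.*

The testing population lies close to the curved decision boundary, where a linear rule gains little from $(x_1,x_2)$. A good rule has to use the direction $u$, about which the training data say nothing.

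**Proposition 2 (Pretrained Rules).** *Let $C=C_\circ$ and $\delta>0$. There are $c,a>0$ such that the following holds for all large $p$. For any collection of at most $e^{ap}$ linear rules, some $\mathbb Q\in\mathcal P^\infty_c(\mathbb P)$ has $L^*_{\mathbb Q}=0$, while every rule $d$ in the collection has relative regret*
$$1-\mathcal V_{\mathbb Q}(d)\big/\max_{d'\in\mathcal D}\mathcal V_{\mathbb Q}(d')\ \ge\ 1-\delta .$$

This applies to a grid of DR-ITRs, whatever the size of the calibrating sample. It is compatible with the small relative regrets that Mo et al. report, which concern mean shifts. A guarantee over the whole uncertainty set requires learning new directions from the calibrating sample.

### 2.3 Distributions with Normal Moments

Let $h_0,h_1,\ldots$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Call $F$ *$(m,\tau)$-normal* if $|\int h_l\,dF|\le\tau$ for $1\le l\le m$. Define
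$$\lambda_j=\frac{(2j)!!}{(2j+1)!!},\qquad\alpha_j=\frac1{1-\lambda_j},\qquad\Gamma_j(t)=\sum_{l=0}^{2j}h_l(t)^2,$$
so that $\lambda_0=1$ and $\alpha_0=\infty$.

The Chebyshev–Markov–Stieltjes inequality (Akhiezer, 1965, Section 2.5) states that two continuous $(4j,0)$-normal laws satisfy
$$|F(t)-G(t)|\le1/\Gamma_j(t),\qquad t\in\mathbb R. \tag{3}$$

**Lemma 3.** *For every $j\ge0$, $\min_t\Gamma_j(t)=\Gamma_j(0)=1/\lambda_j$.*

The next two lemmas supply the constants in our upper and lower bounds, respectively.

**Lemma 4.** *Fix $j\ge1$ and $\alpha>\alpha_j$. There exist $\tau\in(0,1)$, points $-\infty=t_0<t_1<\dots<t_J=\infty$, and weights $0\le\omega_1\le\dots\le\omega_J\le1$ such that every continuous $(4j,\tau)$-normal law $F$ satisfies*
$$\omega_i\le\alpha F(t_{i-1}),\qquad1-\omega_i\le\alpha\{1-F(t_i)\},\qquad1\le i\le J. \tag{4}$$

**Lemma 5.** *For $j\ge0$ and $0<\delta<1/4$, there is a $(4j+3,0)$-normal law $F$ with*
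$$F(0)\le(1-\lambda_j)/2+2\delta,$$
*such that $r_F$ is smooth and lies between two positive constants. For $j=0$, one can take $\sup r_F\le e^{K/\delta}$ with $K$ absolute.*

For instance, the law with masses $1/6,\,2/3,\,1/6$ at $-\sqrt3,\,0,\,\sqrt3$ has five normal moments. A small mass far from the origin repairs the sixth, and symmetry gives the seventh. Moving the central atom slightly to the right leaves $F(0)\approx1/6$. The two error probabilities in Lemma 1 are then close to $1/6$ and $1/2$, which explains the factor $3$.

### 2.4 Implementation

Assume for now that $|C|\le1$. Fix $j\ge0$ and $\epsilon\in(0,1)$. For $j\ge1$, fix $\alpha>\alpha_j$ and take $\tau,J$ from Lemma 4. For $j=0$, take $J=2$. Put
$$m=\max\{2,4j\},\quad\zeta=\frac{\epsilon}{3J+4},\quad s=\max\{6,\log(c/\zeta)\},\quad\Lambda=qs .$$
For $j=0$, set $\tau=(K_0\Lambda)^{-1/2}$ and $\alpha=6K_0\Lambda$, where $K_0$ depends only on $k$ and is specified in Section S.3. The remaining parameters are
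$$N=\lceil2(c/\zeta)^q\rceil,\quad B=e\Lambda^{m/2},\quad\kappa=\frac\tau{2B},\quad D=\lceil4\kappa^{-2}\rceil,\quad T=\lceil4\kappa^{-2}\log N\rceil .$$

Let $\mathcal G=\{\Phi^{-1}(i/N):0\le i\le N\}$ be a grid of normal quantiles. For a unit vector $w$, let
$$\mathcal D(w)=\{\pm\operatorname{sign}(w^\top x-t):t\in\mathcal G\}.$$
Define the measures $d\mu_\pm=(\pm C)_+\,d\mathbb Q$. A *cell* of $w$ is the restriction $\nu$ of $\mu_+$ or $\mu_-$ to a slab $\{w^\top x\in I\}$, where $I$ is an interval with endpoints in $\mathcal G$. We write $|\nu|$ for its mass.

Let $H_l(x)$ be the symmetric Hermite tensor, characterized by $\langle H_l(x),u^{\otimes l}\rangle=h_l(u^\top x)$ for unit $u$. The tensor $\int H_l\,d\nu$ is estimated by averaging $(\pm C(X))_+\mathbf 1\{w^\top X\in I\}H_l(X)$.

**Algorithm.** Split the sample into $T+1$ equal batches and let $\mathcal W_0=\{e_1\}$. For $t=1,\ldots,T$, perform the following steps for every $w\in\mathcal W_{t-1}$, every cell $\nu$ of $w$, and every $1\le l\le m$.

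1. Estimate $\int H_l\,d\nu$ from batch $t$.
2. Reshape the estimate into a $p^{\lceil l/2\rceil}\times p^{\lfloor l/2\rfloor}$ matrix. Replace each singular value $z$ by $(z-\tau\zeta/8)_+$.
3. Reshape the result into a $p\times p^{l-1}$ matrix. Let $W$ be the span of its leading $D$ left singular vectors, or its column space if the rank is smaller.
4. Add to $\mathcal W_t$ a $\kappa^2/(4N)$-net of the unit sphere of $W+\operatorname{span}(w)$.

Among the rules in $\bigcup_{t\le T}\bigcup_{w\in\mathcal W_t}\mathcal D(w)$, return one with the smallest empirical shortfall on the last batch.

## 3 Theoretical Properties

We begin with the guarantee for the algorithm.

**Theorem 6 (Upper Bound).** *Suppose that $C$ is known, $|C|\le1$, and $\mathbb Q\in\mathcal P^k_c(\mathbb P)$. With*
$$n=K\,c\,\epsilon^{-2}\,p^{\max\{1,2j\}}\log^K(pc/\epsilon)$$
*observations, the algorithm runs in time $p^K\exp\{K\log^K(2c/\epsilon)\}$. It satisfies (1) with probability at least $9/10$ in each of the following cases:*

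*(I) $j\ge1$, and $\alpha>\alpha_j$ is fixed;*

*(II) $j=0$, and $\alpha=K\log(2c/\epsilon)$.*

*Here $K$ depends only on $(j,\alpha,k)$ in (I), and only on $k$ in (II).*

The exponents of $p$ do not depend on $c$ or $\epsilon$. The proof uses only that $\mu_++\mu_-\le\mathbb Q$ and that the weights defining $\mu_\pm$ are observed. It therefore also covers halfspace learning with arbitrary binary labels and any covariate distribution in $\mathcal P_c^k(\mathbb P)$.

**Remark 1 (Unbounded or Estimated CTE).** Under Assumption 1, truncate $C$ at $\pm M'$, where $M'=2cM^2/\epsilon$. This lowers every shortfall by at most $\mathbb E_{\mathbb Q}C^2/M'\le\epsilon/2$. Rescaling and applying Theorem 6 with accuracy $\epsilon/(2M')$ gives (1). If an independent estimate $\widehat C$ replaces $C$, every shortfall changes by at most $c\|\widehat C-C\|_{L^q(\mathbb P)}$. The right side of (1) then increases by at most $1+\alpha$ times this amount.

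For the lower bound, we consider two models of computation. A *statistical query (SQ) procedure with sample size $n$* adaptively submits bounded functions $\phi$. For each, it receives a number within $\operatorname{sd}_{\mathbb Q}(\phi)/\sqrt n$ of $\mathbb E_{\mathbb Q}\phi$. It must be accurate for all such answers, and its computation is otherwise unrestricted. For general procedures we use the following conjecture.

**Assumption 2 (Hardness of Non-Gaussian Component Analysis).** Fix $m\ge4$, $\theta<m/2$, and an $(m-1,0)$-normal law $F$ such that $r_F$ is smooth and lies between two positive constants. No polynomial-time test with $p^\theta$ observations distinguishes $\mathcal N(0,I_p)$ from $\{\mathcal N_{F,u}:\|u\|=1\}$ with both error probabilities at most $1/4$ for all large $p$.

Assumption 2 is unproved. It is supported by lower bounds for statistical queries (Diakonikolas, Kane and Stewart, 2017), low-degree polynomials (Mao and Wein, 2021), and sum-of-squares relaxations (Diakonikolas et al., 2024).

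**Theorem 7 (Lower Bound).** *Fix $j\ge0$, $0<\theta<2j+2$ and $1\le\alpha<\alpha_j$. Let $C=C_\circ$ and $n=p^\theta$. There are $c,\epsilon,a>0$, independent of $p$, for which (I) and (II) hold.*

*(I) For large $p$, no SQ procedure with at most $\exp(p^a)$ queries is $(\alpha,\epsilon)$-accurate on $\mathcal P_c^\infty(\mathbb P)$.*

*(II) Under Assumption 2, no polynomial-time procedure is $(\alpha,\epsilon)$-accurate on $\mathcal P_c^\infty(\mathbb P)$ for all large $p$.*

*These statements have two further versions.*

*(III) For $\theta<2$, they hold for every sufficiently large $c$ with $\alpha=a_0\log c$ and $\epsilon=\epsilon_0$, where $a_0,\epsilon_0>0$ are absolute constants.*

*(IV) They hold for any prescribed $c>1$, with some $\epsilon>0$, if $C_\circ$ is replaced by a suitable known CTE with values in $\{-1,0,1\}$.*

Since $\mathcal P_c^\infty\subseteq\mathcal P_c^k$, the theorem applies to every $k$. Calibrating on a randomized trial does not help, because treatments and outcomes can be simulated from the known CTE.

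Call $\alpha$ *attainable at exponent $\theta$* if the following holds for every fixed $c$, $M$ and $\epsilon$. Some polynomial-time procedure with $p^\theta$ observations is $(\alpha,\epsilon)$-accurate on $\mathcal P_c^k(\mathbb P)$, for all large $p$ and all $C$ satisfying Assumption 1. Theorems 6 and 7 and Remark 1 give the following.

**Corollary 8 (Optimal Factor).** *Suppose that Assumption 2 holds.*

*(I) For $j\ge1$ and $2j<\theta<2j+2$, the infimum of the attainable factors is $\alpha_j$, for every $k\in(1,\infty]$.*

*(II) For $1<\theta<2$, no finite factor is attainable. With $M$ fixed and large and $\epsilon$ fixed and small, the best factor for a given $c$ is of order $\log c$ as $c\to\infty$.*

Thus increasing the sample from $p^{2.1}$ to $p^{3.9}$ leaves the optimal factor at $3$. By Stirling's formula, the optimal factor is $1+(1+o(1))\sqrt{\pi/(2\theta)}$ as $\theta\to\infty$.

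Finally, we turn to the DR-ITR. Let $\mathbb Q$ now be an unknown *training* distribution in $\mathcal P^k_{c_0}(\mathbb P)$, such as a normal population restricted by eligibility criteria. The DR-ITR minimizes
$$\mathcal R_c(d)=\sup_{\mathbb Q'\in\mathcal P_c^k(\mathbb Q)}\mathbb E_{\mathbb Q'}[-C(X)d(X)].$$
Since $c$ is a tuning parameter, it is natural to compare with the optimum at a larger constant:
$$\mathcal R_c(\hat d)\le\inf_{d\in\mathcal D}\mathcal R_{\alpha^{1/q}c}(d)+\epsilon. \tag{5}$$

**Corollary 9 (Computing the DR-ITR).** *Fix $j\ge1$ and $c_0>1$. Suppose that $C$ is known and $|C|\le1$.*

*(I) For fixed $\alpha>\alpha_j$, (5) can be achieved with probability at least $4/5$ from $p^{2j}\operatorname{poly}(c,1/\epsilon,\log p)$ observations. The time is polynomial in $p$ and quasi-polynomial in $c/\epsilon$.*

*(II) Suppose that Assumption 2 holds, $1\le\alpha<\alpha_j$ and $\theta<2j+2$. For some $C$, $c$ and $\epsilon$, no polynomial-time procedure with $p^\theta$ observations achieves (5) with that probability for every $\mathbb Q\in\mathcal P^k_{c_0}(\mathbb P)$ and all large $p$.*

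For $k=2$, the choice in the main experiments of Mo et al., the critical inflation of $c$ is $\sqrt3$ throughout $2<\theta<4$.

## 4 Discussion

Even with a known treatment effect, calibrating a linear ITR over the power uncertainty set involves a trade-off between data and computation. Selection among pretrained rules has no uniform approximation guarantee. Learning new directions gives one, and under Assumption 2 our factors cannot be improved.

Some questions remain. We have not settled the boundary exponents $\theta=2j$, or whether $\alpha_j$ itself is attained. Our algorithm works with individual observations, and we do not claim that it has an SQ implementation with the same sample size. Its time is quasi-polynomial in $c/\epsilon$, so it establishes what is achievable and is not meant for routine use. It would be useful to obtain the factor $3$ in time polynomial in all parameters, and to treat reference distributions other than the normal.

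## Supplementary Material

### S.1 Proofs for Section 2.2

We use the standard bound
$$\Pr(|u^\top w|>t)\le2e^{-(p-2)t^2/2} \tag{6}$$
for a fixed unit vector $w$ and a uniform unit vector $u$ in $\mathbb R^{p-2}$.

**Proof of Lemma 1.** The pair $(X_1,X_2)$ is uniform on
$$E=\{0<x_1<1,\ |x_2-f(x_1)|<\gamma\}.$$
This set has area $2\gamma$ and lies in a fixed compact set. The pair determines $\sigma$. Given the pair, $X'$ has density $r_F(\sigma u^\top x')$ relative to the standard normal. This proves the density bound. Part (I) follows from $u^\top X'=\sigma u^\top Z$.

Under $\mathbb Q_0$, the vector $X'$ is independent of $(\sigma,U_1,U_2)$. Condition on $X'$. If $d$ has zero coefficient on $x_2$, its decision is independent of $\sigma$. Otherwise its boundary is a line $x_2=\ell(x_1)$. Its decision is then the same for both values of $\sigma$ unless $|f(U_1)-\ell(U_1)|\le\gamma$.

Since $f-\ell$ is a monic cubic, this event forces $U_1$ to lie within $\gamma^{1/3}$ of one of three complex roots. It has probability at most $6\gamma^{1/3}$ and does not involve $(\sigma,U_2)$. Outside it, $d$ errs with probability $1/2$. ∎

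**Proof of Proposition 2.** Let $F$ be half-normal. Then $r_F\le2$, $L^*_{\mathbb Q_u}=0$, and the optimal value is $\gamma/2$. Fix $\eta\in(0,1/2)$ and let $a=\eta^2/4$. By (6), for large $p$ some $u$ satisfies $|u^\top w|\le\eta$ for the normalized coefficient vector $w$ on $x'$ of every rule in the collection. Rules with no dependence on $x'$ have the same shortfall under $\mathbb Q_u$ and $\mathbb Q_0$.

Let $\rho=u^\top w$, and let $G,G'$ be independent standard normals. Given $(\sigma,U_1,U_2)$, the law of $w^\top X'$ under $\mathbb Q_u$ is that of $\sigma\rho|G|+\sqrt{1-\rho^2}\,G'$. Under $\mathbb Q_0$, replace $|G|$ by $G$. The total variation distance between these laws is at most
$$\frac{|\rho|\,\mathbb E(|G|-G)}{\sqrt{2\pi(1-\rho^2)}}\le\eta .$$
By Lemma 1, the relative regret $4L_{\mathbb Q_u}(d)/\gamma$ is at least $1-6\gamma^{1/3}-2\eta$. Take $\gamma$ and $\eta$ small. ∎

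### S.2 Proofs for Section 2.3

**Proof of Lemma 3.** The case $j=0$ is immediate. For $j\ge1$, write $m=2j+1$, $y=h_m$ and $\Gamma=\Gamma_j$ in this proof. The Christoffel–Darboux formula and the equation $y''=ty'-my$ give
$$\Gamma=y'^2-yy'',\qquad\Gamma'=ty'^2-(1+t^2)yy'+mty^2,\qquad\Gamma''=t\Gamma'-2yy''.$$
Since $\Gamma$ is even, it suffices to show $\Gamma'\ge0$ on three ranges.

First let $0\le t\le m^{-1/2}$. The function $e^{-t^2/4}h_l(t)$ solves $z''+(l+\frac12-\frac{t^2}4)z=0$. By Sturm comparison, the odd polynomials $h_m$ and $h_{m-2}$ have no zero in $(0,\pi/\sqrt{m+1/2})$. Their derivatives at $0$ have opposite signs, and $y''$ is a positive multiple of $h_{m-2}$. Thus $yy''\le0$, so $(e^{-t^2/2}\Gamma')'\ge0$. As $\Gamma'(0)=0$, we get $\Gamma'\ge0$.

Next let $m^{-1/2}\le t\le2\sqrt{m-1}$. Then $t$ lies between $\sqrt m-\sqrt{m-1}$ and $\sqrt m+\sqrt{m-1}$, so $(1+t^2)^2\le4mt^2$. Hence $\Gamma'$ is a nonnegative quadratic form in $(y,y')$.

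Finally let $t\ge2\sqrt{m-1}$. The zeros of $h_l$ are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{l-1}$. For $l<m$ they are all below $2\sqrt{m-1}$, so every $h_l^2$ is nondecreasing on this range.

The minimum is $\Gamma(0)=m\,h_{2j}(0)^2=(2j+1)!!/(2j)!!$. ∎

The following device turns approximate moment matching into exact matching.

**Lemma S.1.** *For each $m$ there is $\rho_m>0$ with the following property. If $0<\delta<1$ and $F$ is $(m,\rho_m\delta)$-normal, then $(1-\delta)F+\delta F'$ is $(m,0)$-normal for some law $F'$ with smooth $r_{F'}\in[1/2,3/2]$.*

**Proof.** Take a smooth, compactly supported, nonzero $\psi\ge0$. Under $\mathcal N(0,1)$, the matrix $(\mathbb E\psi h_lh_{l'})_{0\le l,l'\le m}$ is positive definite. Hence there are functions $\phi_l$, each equal to $\psi$ times a polynomial, with $\mathbb E\phi_lh_{l'}=\mathbf 1\{l=l'\}$ for $0\le l,l'\le m$. Set
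$$\rho_m=\Big(2\sum_{l=1}^m\|\phi_l\|_\infty\Big)^{-1},\qquad r_{F'}=1-\frac{1-\delta}\delta\sum_{l=1}^m\Big(\int h_l\,dF\Big)\phi_l .$$
This density has the required properties. ∎

**Proof of Lemma 4.** Choose $\delta>0$ with $\lambda_j+2\delta\le1-1/\alpha$. For small $z$, the difference $h_l(x-z)-h_l(x)$ is a combination of $h_0,\ldots,h_{l-1}$ with coefficients $O(|z|)$. We can therefore choose $\tau<1$ so that translating a $(4j,\tau)$-normal law by at most $\tau$ leaves it $(4j,\rho_{4j}\delta)$-normal.

Let $F,G$ be continuous and $(4j,\tau)$-normal, and let $t<t'\le t+\tau$. Translate $G$ by $t-t'$, correct both laws by Lemma S.1, and apply (3) and Lemma 3 at $t$. This gives $(1-\delta)\{G(t')-F(t)\}\le\lambda_j+\delta$. Consequently $G(t')-F(t)\le\lambda_j+2\delta$, and
$$F(t)+1-G(t')\ge1/\alpha. \tag{7}$$

Choose $-R=t_1<\dots<t_{J-1}=R$ with spacings at most $\tau$, where $3/R^2\le1-1/\alpha$. All the laws considered have second moment at most $3$. By Chebyshev's inequality, (7) also holds for the pairs $(t_0,t_1)$ and $(t_{J-1},t_J)$.

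Put $\omega_i=\min\{1,\alpha\inf_FF(t_{i-1})\}$, where the infimum runs over continuous $(4j,\tau)$-normal laws. These weights are nondecreasing and satisfy the first inequality in (4). Taking the infimum over $F$ in (7) gives the second. ∎

**Proof of Lemma 5.** Start from the Gauss–Hermite quadrature law with $2j+1$ nodes. It is symmetric and $(4j+1,0)$-normal, and its atom at zero has mass $1/\Gamma_j(0)=\lambda_j$. The squared monic Hermite polynomial of degree $2j+1$ vanishes on the nodes and has normal mean $(2j+1)!$. So the moment of order $4j+2$ is too small by exactly $(2j+1)!$.

With probability $(2j+1)!\,R^{-(4j+2)}$, replace a draw by a uniform choice from $\{-R,R\}$. As $R\to\infty$, the first $4j+3$ moments tend to the normal ones. Fix $R$ so that the replacement probability is at most $\delta$ and the law is $(4j+3,\rho_{4j+3}\delta/2)$-normal.

Next add an independent variable with a smooth density supported in $(0,b)$. For small $b$, Lemma S.1 applies. Let $F$ be the corrected law. Then $r_F$ is smooth, bounded, and at least $\delta/2$. Mass on $(-\infty,0]$ can come only from the negative nodes, the replacement and the correction. It is at most $(1-\lambda_j)/2+2\delta$.

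For $j=0$, the choice $R=\delta^{-1/2}$ matches three moments exactly, and $b$ can be a constant multiple of $\delta$. Before correction, the Lebesgue density is $O(1/\delta)$ and is supported in $[-R,R+1]$. Hence $\sup r_F\le e^{K/\delta}$. ∎

### S.3 Proof of Theorem 6

The proof shows that every direction $w$ either supplies an accurate rule or leads to a direction closer to a near-optimal one.

**Step 1: Moments within a cell.** Hölder's inequality gives $\mathbb E_{\mathbb Q}|g|\le c\|g\|_{L^q(\mathbb P)}$ for every $g$. In particular,
$$\mathbb P(S)\le2/N\quad\Longrightarrow\quad\mu_+(S)+\mu_-(S)\le\zeta. \tag{8}$$
Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that $\|g\|_{L^r(\mathbb P)}\le(r-1)^{l/2}\|g\|_{L^2(\mathbb P)}$ for $r\ge2$ and polynomials $g$ of degree at most $l$.

Call a cell *heavy* if $|\nu|\ge\zeta$. For a heavy cell and such a polynomial,
$$\|g\|_{L^s(\nu/|\nu|)}\le(c/\zeta)^{1/s}\|g\|_{L^\Lambda(\mathbb P)}\le e\Lambda^{l/2}\|g\|_{L^2(\mathbb P)}. \tag{9}$$
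For any tensor $S$, Hermite orthogonality gives $\|\langle H_l,S\rangle\|_{L^2(\mathbb P)}\le\|S\|_F$. Taking the supremum over unit $S$ in (9) yields
$$\Big\|\int H_l\,d\nu\Big\|_F\le B|\nu|,\qquad l\le m. \tag{10}$$

Let $F$ be the law of $g=u^\top X$ under a normalized heavy cell, where $\|u\|=1$. We claim that (4) holds whenever $F$ is $(m,\tau)$-normal. For $j\ge1$ this is Lemma 4, since $F$ is continuous.

For $j=0$, take $t_1=0$, $\omega_1=0$ and $\omega_2=1$. If $\tau\le1/4$, then $1/2\le\mathbb Eg^2\le3/2$. By Hölder's inequality and (9),
$$\mathbb Eg^4\le(\mathbb Eg^2)^{\frac{s-4}{s-2}}(\mathbb E|g|^s)^{\frac2{s-2}}\le\tfrac32(e^2\Lambda)^{\frac s{s-2}}\le K_1\Lambda .$$
Here $K_1\ge1$ depends only on $q$, because $\Lambda=qs$ and $s\ge6$. Set $K_0=32K_1$, which ensures $\tau\le1/4$. Then
$$\mathbb E|g|\ge(\mathbb Eg^2)^{3/2}(\mathbb Eg^4)^{-1/2}\ge2\tau.$$
Since $|\mathbb Eg|\le\tau$, we have $\mathbb E(\pm g)_+\ge\tau/2$. The Cauchy–Schwarz inequality gives $\Pr(\pm g>0)\ge\tau^2/6=1/\alpha$, which is (4).

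**Step 2: A randomized threshold.** Fix a rule $d^*(x)=\operatorname{sign}(v^\top x+b)$ with $\|v\|=1$ and $L_{\mathbb Q}(d^*)\le L^*_{\mathbb Q}+\zeta/\alpha$. One exists because constant rules are limits of such rules. For a unit vector $w$, write $v=aw+ru$, where $r\ge0$ and $u$ is a unit vector orthogonal to $w$. Thus $r=r(w)$ is the distance from $v$ to $\operatorname{span}(w)$.

**Lemma S.2.** *For every unit $w$, at least one of the following holds.*

*(I) Some $d\in\mathcal D(w)$ has $L_{\mathbb Q}(d)\le\alpha L_{\mathbb Q}(d^*)+(3J+1)\zeta$.*

*(II) We have $r>1/N$, and $|\int h_l(u^\top x)\,d\nu|>\tau|\nu|$ for some heavy cell $\nu$ of $w$ and some $1\le l\le m$.*

**Proof.** Suppose that $r\le1/N$, so that $|a|\ge\sqrt3/2$. The rules $d^*$ and $\operatorname{sign}(aw^\top x+b)$ can differ only if $|aw^\top x+b|\le r|u^\top x|$. This event has $\mathbb P$-probability at most $2r/(\pi|a|)\le1/N$. Rounding the threshold to $\mathcal G$ affects a further probability of at most $1/N$. Now (8) gives (I).

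Suppose instead that $r>1/N$ and that (II) fails. Put
$$z(x)=-(aw^\top x+b)/r,\qquad S_i=\{t_{i-1}\le z(x)<t_i\}.$$
Then $d^*(x)=\operatorname{sign}(u^\top x-z(x))$. Each $S_i$ is a slab in direction $w$, possibly empty or the whole space. Up to a null set, it contains a possibly empty grid slab $S_i'$ with $\mathbb P(S_i\setminus S_i')\le2/N$. Let $\nu_{i,\pm}$ be the restriction of $\mu_\pm$ to $S_i'$.

On $S_i$, the rule $d^*$ assigns $-1$ if $u^\top x<t_{i-1}$, and $+1$ if $u^\top x>t_i$. Since (II) fails, Step 1 lets us apply (4) to each heavy cell. Every other cell has mass below $\zeta$. In both cases,
$$\omega_i|\nu_{i,+}|\le\alpha\,\nu_{i,+}(d^*=-1)+\zeta,\qquad(1-\omega_i)|\nu_{i,-}|\le\alpha\,\nu_{i,-}(d^*=1)+\zeta .$$

Draw $U$ uniformly from $(0,1)$. Let $d_U$ assign $-1$ on those $S_i$ with $\omega_i>U$, and $+1$ elsewhere. Because the weights are nondecreasing, $d_U$ is a constant or a threshold rule in $w^\top x$. Recall that $L_{\mathbb Q}(d)=\mu_+(d=-1)+\mu_-(d=1)$. Using (8) on each $S_i\setminus S_i'$, we obtain
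$$\mathbb E_UL_{\mathbb Q}(d_U)=\sum_{i=1}^J\{\omega_i\mu_+(S_i)+(1-\omega_i)\mu_-(S_i)\}\le\alpha L_{\mathbb Q}(d^*)+3J\zeta .$$
Some realization of $U$ satisfies this bound. Rounding its threshold to $\mathcal G$ costs at most $\zeta$. ∎

**Step 3: Improving the direction.** Suppose that (II) holds for $(\nu,l)$, and let $G=\int H_l\,d\nu$. Assume that its estimate $\widetilde G$, in the balanced matrix shape used by the algorithm, satisfies
$$\|\widetilde G-G\|_{\rm op}\le\tau\zeta/8. \tag{11}$$
Let $\widehat G$ be the thresholded estimate. By Weyl's inequality, each singular value of $\widehat G$ is at most the corresponding one of $G$. Together with (10), this gives
$$\|\widehat G\|_F\le B|\nu|,\qquad\|\widehat G-G\|_{\rm op}\le\tau|\nu|/4 .$$
The tensor $u^{\otimes l}$ reshapes into a rank-one matrix of norm one. Hence $|\langle\widehat G,u^{\otimes l}\rangle|\ge3\tau|\nu|/4$.

Let $A$ be the $p\times p^{l-1}$ reshaping of $\widehat G$. Its largest singular value is at most $B|\nu|$. Those after the first $D$ are at most $B|\nu|/\sqrt D\le\tau|\nu|/4$. Writing $\Pi_W$ for the projection onto $W$, we get
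$$3\tau|\nu|/4\le\|A^\top u\|\le B|\nu|\,\|\Pi_Wu\|+\tau|\nu|/4 .$$
Thus $\|\Pi_Wu\|\ge\kappa$, and the distance from $v$ to $W+\operatorname{span}(w)$ is at most $r\sqrt{1-\kappa^2}$.

Let $w'$ be a net point nearest to the normalized projection of $v$ onto this space. Since $r>1/N$,
$$r(w')\le r\sqrt{1-\kappa^2}+\frac{\kappa^2}{4N}\le(1-\kappa^2/4)\,r(w). \tag{12}$$

**Step 4: Sampling error.** We use the following inequality of Tropp (2016). For independent centered $d_1\times d_2$ random matrices $Z_i$,
$$\Big(\mathbb E\Big\|\sum_iZ_i\Big\|_{\rm op}^2\Big)^{1/2}\le\sqrt{\ell V}+\ell\,\big(\mathbb E\max_i\|Z_i\|_{\rm op}^2\big)^{1/2}.$$
Here $\ell=4+8\lceil\log(d_1+d_2)\rceil$, and $V$ is the larger of $\|\sum_i\mathbb EZ_iZ_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|_{\rm op}$.

Apply it to the centered summands for one fixed cell, with batch size $n_0$. Both dimensions are at most $p^{m/2}$, and the scalar weights lie in $[0,1]$. For a unit vector $y$, Hölder's inequality and hypercontractivity give
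$$\mathbb E_{\mathbb Q}\|H_l(X)^\top y\|^2=\sum_i\mathbb E_{\mathbb Q}\langle H_l(X),y\otimes e_i\rangle^2\le c(2q)^mp^{m/2}.$$
The same bound holds for the transpose, so $V\le Kn_0cp^{m/2}$. With $s'=\log(en_0c)$, the same two inequalities give
$$\mathbb E\max_i\|H_l(X_i)\|_F^2\le(n_0c)^{1/s'}\big\|\,\|H_l\|_F^2\,\big\|_{L^{qs'}(\mathbb P)}\le e\,p^m(2qs')^m.$$
The root mean square of $\|\widetilde G-G\|_{\rm op}$ is therefore at most
$$K\sqrt{\frac{cp^{m/2}\log p}{n_0}}+\frac{Kp^{m/2}\log p\,\log^{m/2}(en_0c)}{n_0}.$$
Both $T$ and $1/\tau$ are at most $K\Lambda^K$. By Markov's inequality, a batch size $n_0=Kc\epsilon^{-2}p^{m/2}\log^K(pc/\epsilon)$ makes (11) fail with probability at most $1/(20T)$.

**Step 5: Conclusion.** Follow a single path through the search, starting from $w_0=e_1$. Stop if the current direction satisfies (I) of Lemma S.2. Otherwise fix a pair $(\nu,l)$ satisfying (II). This choice depends only on earlier batches, so Step 4 applies conditionally. If (11) holds, move to the direction in (12).

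With probability at least $19/20$, no step fails. Since $(1-\kappa^2/4)^T\le1/N$, the path then reaches a direction satisfying (I).

Each direction has at most $2N^2$ cells. A net with at most $(KN\sqrt D/\kappa^2)^{D+1}$ points is obtained by normalizing a coordinate grid. As $D$, $T$ and $\log N$ are at most $K\Lambda^K$, there are at most $\exp(K\Lambda^K)$ candidate rules. This gives the running time.

By Hoeffding's inequality, the last batch estimates all their shortfalls within $\zeta$ with probability at least $19/20$. On both events,
$$L_{\mathbb Q}(\hat d)\le\alpha L_{\mathbb Q}(d^*)+(3J+3)\zeta\le\alpha L_{\mathbb Q}^*+\epsilon .\qquad∎$$

### S.4 Proof of Theorem 7

Use (2) with $F$ from Lemma 5. Put $L_0=\gamma(1-6\gamma^{1/3})/4$ and $L_1=\gamma F(0)/2$. For small $\gamma$,
$$\frac{L_0}{L_1}\ge\frac{1-6\gamma^{1/3}}{1-\lambda_j+4\delta},$$
and the right side tends to $\alpha_j$ as $\gamma,\delta\to0$. Fix $\gamma,\delta,\epsilon>0$ with $\alpha L_1+3\epsilon\le L_0$. By Lemma 1, every $\mathbb Q_u$ lies in $\mathcal P_c^\infty(\mathbb P)$ for some $c$ independent of $p$.

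Every linear rule has $L_{\mathbb Q_0}(d)\ge L_0$. In contrast, an accurate procedure achieves, for every $u$ and with probability at least $4/5$,
$$L_{\mathbb Q_u}(\hat d)\le L_0-2\epsilon. \tag{13}$$
We show that (13) is impossible in both models.

**Part (I).** We use the correlation argument of Feldman et al. (2017). Let
$$\Delta_u=d\mathbb Q_u/d\mathbb Q_0-1=r_F(\sigma u^\top x')-1,\qquad\chi=\mathbb E_{\mathbb Q_0}\Delta_u^2\in(0,\infty).$$
Expanding $r_F$ in Hermite polynomials gives
$$|\mathbb E_{\mathbb Q_0}\Delta_u\Delta_{u'}|=\Big|\sum_{l\ge4j+4}\Big(\int h_l\,dF\Big)^2(u^\top u')^l\Big|\le\chi|u^\top u'|^{4j+4}.$$

Choose $a>0$ with $(1/2-a)(4j+4)>\theta$. By (6), for large $p$ there is a set $\mathcal U$ of $\lfloor\exp(p^{2a}/8)\rfloor$ unit vectors with $|u^\top u'|\le p^{a-1/2}$ for all distinct pairs. Put $\beta=\chi p^{(a-1/2)(4j+4)}$, so that $\beta=o(1/n)$.

Say that a query $\phi$ *detects* $u$ if
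$$|\mathbb E_{\mathbb Q_u}\phi-\mathbb E_{\mathbb Q_0}\phi|>\sqrt{2\beta}\operatorname{sd}_{\mathbb Q_0}(\phi).$$
Suppose that it detects $t$ members of $\mathcal U$. Summing over them with suitable signs and applying Cauchy–Schwarz gives
$$2\beta t^2\le\mathbb E_{\mathbb Q_0}\Big(\sum\pm\Delta_u\Big)^2\le t\chi+t^2\beta .$$
So $t\le\chi/\beta$, which is polynomial in $p$.

We also have $\operatorname{Var}_{\mathbb Q_u}\phi\ge(\inf r_F)\operatorname{Var}_{\mathbb Q_0}\phi$. For large $p$, the number $\mathbb E_{\mathbb Q_0}\phi$ is therefore a valid answer under $\mathbb Q_u$ whenever $u$ is not detected. Let it be returned in all such cases.

Fix the internal randomness of the procedure and run it on the answers $\mathbb E_{\mathbb Q_0}\phi$. It returns some rule $d_0$. Append the query $(-Cd_0)_+\mathbf 1_E$, which is bounded by one. These queries detect at most $(e^{p^a}+1)\chi/\beta=o(|\mathcal U|)$ vectors in total. For every other $u\in\mathcal U$, the output under $\mathbb Q_u$ is $d_0$, and $L_{\mathbb Q_u}(d_0)\ge L_0-\sqrt{2\beta}$. Averaging over $u$ and the internal randomness contradicts (13).

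**Part (II).** Given observations $Z_i\in\mathbb R^{p-2}$, form $X_i$ by (2) and run the procedure up to its time bound. If it returns no rule, use a constant one. With $O(\epsilon^{-2})$ further observations, estimate the shortfall of the output within $\epsilon/2$, with failure probability at most $1/100$. Reject normality if the estimate is below $L_0-\epsilon$.

This test has error probability at most $1/100$ under the null. By (13), its error probability is at most $21/100$ under every alternative. It uses at most $(p-2)^{\theta'}$ observations for some $\theta'<2j+2$. This contradicts Assumption 2 with $m=4j+4$.

**Part (III).** Take $j=0$ and $\gamma=12^{-3}$. Then $L_0=\gamma/8$ and $L_1\le\gamma\delta$, so we may use $\alpha=1/(16\delta)$ and $\epsilon=\gamma/48$. Lemmas 1 and 5 bound the density ratio by $e^{K/\delta}$ for an absolute $K$. For large $c$, choose $\delta=K/\log c$.

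**Part (IV).** Regard $E$ as a subset of $\mathbb R^p$. Let $C=\operatorname{sign}(C_\circ)\mathbf 1_E$, and define
$$\widetilde{\mathbb Q}_u=\vartheta\mathbb Q_u+(1-\vartheta)\mathbb P(\cdot\mid E^c),$$
with $\widetilde{\mathbb Q}_0$ defined in the same way. Choose $\gamma,\delta$ as at the start of the proof, with $\gamma$ also small enough that $1/\mathbb P(E^c)\le c$. For every sufficiently small $\vartheta>0$, we have $\vartheta\,d\mathbb Q_u/d\mathbb P\le1$. Hence $\widetilde{\mathbb Q}_u\in\mathcal P_c^\infty(\mathbb P)$.

By Lemma 1, the two shortfall bounds become
$$L_0=\vartheta(1-6\gamma^{1/3})/2,\qquad L_1=\vartheta F(0).$$
Their ratio is unchanged, so again $\alpha L_1+3\epsilon\le L_0$ for some $\epsilon>0$. The correlations in Part (I) are multiplied by $\vartheta$, and the likelihood ratio is still at least $\inf r_F$. The mixtures can be simulated from the $Z_i$ in Part (II). Both arguments therefore apply. ∎

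### S.5 Proof of Corollary 9

**Part (I).** The dual representation of Mo et al. (2021, Corollary 3) is
$$\mathcal R_c(d)=\inf_{\eta\in\mathbb R}\{\eta+c\,G_\eta(d)^{1/q}\},\qquad G_\eta(d)=\mathbb E_{\mathbb Q}[-C(X)d(X)-\eta]_+^q .$$
Let $c'=\alpha^{1/q}c$. With constant $c'$, the objective equals $\eta$ for $\eta\ge1$, and is at least $(c'-1)|\eta|-c'$ for $\eta\le-1$. Its infimum can therefore be restricted to $[-R,1]$, where $R=(\alpha^{1/q}+1)/(\alpha^{1/q}-1)$. The objective is $(1+c')$-Lipschitz in $\eta$, so a grid of $O(c/\epsilon)$ points loses at most $\epsilon/4$.

Define $C_\eta=(C-\eta)_+^q-(-C-\eta)_+^q$, which is bounded by $(1+R)^q$. Then
$$G_\eta(d)=\mathbb E_{\mathbb Q}(-|C|-\eta)_+^q+\mathbb E_{\mathbb Q}(-C_\eta d)_+ .$$
The first term is nonnegative and does not depend on $d$. The second is the shortfall for the CTE $C_\eta$.

Run the algorithm on a rescaling of $C_\eta$ for each grid point. For any given $\eta$, Theorem 6 yields, with probability at least $9/10$,
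$$G_\eta(\hat d_\eta)\le\alpha\inf_dG_\eta(d)+\{\epsilon/(4c)\}^q .$$
Consequently,
$$\eta+c\,G_\eta(\hat d_\eta)^{1/q}\le\inf_d\{\eta+c'G_\eta(d)^{1/q}\}+\epsilon/4 .$$
We need this only at the grid point minimizing the right side.

A fresh sample estimates all the $G_\eta(\hat d_\eta)$ within $\{\epsilon/(4c)\}^q$, with probability at least $9/10$. Selecting the smallest estimated dual objective loses at most a further $\epsilon/2$. This proves (5).

**Part (II).** Use the instance from Theorem 7(IV) with density-ratio bound $c_0$. Take $c=\vartheta^{-1/q}$, with $\vartheta$ small enough that $c>2$. Let $L(d)=\widetilde{\mathbb Q}_u(Cd<0)$. This is the shortfall of $d$, and it is at most $\vartheta$. Hölder's inequality gives $\mathcal R_{c'}(d)\le c'L(d)^{1/q}$.

Conversely, reweight $\widetilde{\mathbb Q}_u$ proportionally so that $\{Cd<0\}$ has mass $(c-2)L(d)^{1/q}\le1$, and put the remaining mass proportionally on $E^c$. The density ratio has $L^k$-norm at most $(c-2)+1/(1-\vartheta)\le c$. Since $C=0$ on $E^c$,
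$$\mathcal R_c(d)\ge(c-2)L(d)^{1/q}.$$
Thus (5) implies
$$\frac{L(\hat d)}\vartheta\le\Big[\frac{\{\alpha F(0)\}^{1/q}+\epsilon}{1-2/c}\Big]^q .$$
As $\vartheta,\epsilon\to0$, the right side tends to $\alpha F(0)<(1-6\gamma^{1/3})/2$. For small fixed $\vartheta$ and $\epsilon$, the shortfall $L(\hat d)$ is therefore below $L_0$ by a positive constant. The test in the proof of Theorem 7(II) then contradicts Assumption 2. ∎

## References

Aigner-Horev, E., Rosenberg, D. and Weiss, R. (2026). The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686.

Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd.

arXiv:2612.46328. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. Preprint, Theorem 5.3.

Awasthi, P., Balcan, M.-F. and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63.

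Daniely, A. (2015). A PTAS for agnostically learning halfspaces. *COLT*.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. arXiv:2102.05629.

Diakonikolas, I., Kane, D. M. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Karmalkar, S., Pang, S. and Potechin, A. (2024). Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.

Duchi, J. C. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49.

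Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64.

Frei, S., Cao, Y. and Gu, Q. (2021). Agnostic learning of halfspaces with gradient descent via soft margins. *ICML*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kalai, A. T., Klivans, A. R., Mansour, Y. and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, 37.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86.

Li, S., Li, X. and Luedtke, A. (2021). Discussion of Kallus (2020) and Mo, Qi, and Liu (2020): New objectives for policy learning. *Journal of the American Statistical Association*, 116.

Li, X. (2026). The Christoffel degree of robust halfspace learning: Sum-of-squares barriers and margin tradeoffs. arXiv:2606.17215.

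Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Mo, W., Qi, Z. and Liu, Y. (2021). Learning optimal distributionally robust individualized treatment rules. *Journal of the American Statistical Association*, 116. arXiv:2006.15121.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

Zheng, Z. (2026). Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
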